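# On the Number of Cuts Needed to Approximate Continuous Corner Polyhedra with Two or More Rows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the mixed integer program with $n$ free integer variables, $k$ nonnegative continuous variables and $n$ equations with rational data. We ask how many inequalities in the original variables are needed, in the worst case, to approximate its convex hull within a factor $\alpha$. The data may grow polynomially with $k$ and $\alpha$, and the following bounds hold up to logarithmic factors. For $n=2$ and $\alpha=1+\varepsilon$ with $1/k\le\varepsilon\le1$, the answer is $(k/\varepsilon)^2$, and no larger factor brings it below order $k^2$. For fixed $n\ge3$ and fixed $\alpha>1$, the exponent of $k$ is $(1+O(1/n))\,n2^n$ when $\alpha$ is close enough to $1$, and $(1+O(1/n))\,n2^{n-1}$ when $\alpha$ is large enough.

## 1 Introduction

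Our object of study is the system

$$x=f+\sum_{j=1}^k r^js_j,\qquad x\in\mathbb Z^n,\qquad s\in\mathbb R^k_+, \tag{1}$$

with $f\in\mathbb Q^n\setminus\mathbb Z^n$ and nonzero rays $r^j\in\mathbb Q^n$. We assume that it is feasible and write $R=R_f(r^1,\dots,r^k)$ for the convex hull of the feasible vectors $s$. This is a polyhedron with recession cone $\mathbb R^k_+$.

For $n=2$, Andersen, Louveaux, Weismantel and Wolsey [1] showed that the nontrivial facets of $R$ come from splits, triangles and quadrilaterals. Cornuéjols and Margot [9] determined which of these sets give facets. Their description is exact, but it ranges over quadruples of rays. We determine, up to logarithmic factors, how much shorter a description can be when an error is allowed. We then study the same question for more rows.

### 1.1 Relaxations

A vector $\gamma\ge0$ is *valid* if $\gamma\cdot s\ge1$ on $R$. We call it a *facet* if this inequality defines a facet. For $\alpha\ge1$, an *$\alpha$-relaxation with $t$ cuts* is a polyhedron

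$$P=\{s\ge0:\ \gamma^i\cdot s\ge1,\ i=1,\dots,t\}$$

such that every $\gamma^i$ is valid and $\alpha P\subseteq R$. Thus, for every nonnegative objective, the minimum over $P$ is at least $1/\alpha$ times the minimum over $R$. This measure of strength is due to Goemans [12]. The cuts may depend on the data in any way, but additional variables are not allowed.

Scaling a ray only rescales a variable, so the rays can be made integral. An instance has *size at most $\Delta$*, where $\Delta\ge2$, if after such a scaling the entries of the rays and a common denominator of $f$ are at most $\Delta$ in absolute value. Let $\Phi_n(k,\Delta,\alpha)$ be the least $t$ such that every instance with $n$ rows, at most $k$ rays and size at most $\Delta$ has an $\alpha$-relaxation with at most $t$ cuts.

Earlier work on approximating $R$ restricts the type of the cuts. For $n=2$, Basu, Bonami, Cornuéjols and Margot [6] proved that the triangle cuts together achieve the factor $2$. Awate, Cornuéjols, Guenin and Tunçel [3] improved this to $3/2$. Averkov, Basu and Paat [2] proved that lattice-free polyhedra with at most $i$ facets achieve a factor depending only on $n$ exactly when $i>2^{n-1}$. These results do not bound the number of cuts. Basu, Hildebrand and Köppe [7] proved that $R$ has polynomially many facets when $n=2$. We know of no earlier matching bounds for approximate descriptions.

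### 1.2 Results

**Theorem 1.1.** *There are constants $c,C>0$ such that, for $k\ge5$, $1/k\le\varepsilon\le1$ and $\Delta\ge k^C$,*

$$c\,(k/\varepsilon)^2\ \le\ \Phi_2(k,\Delta,1+\varepsilon)\ \le\ C\,(k/\varepsilon)^2\log^3\Delta .$$

Hence a fixed tolerance makes a nearly quadratic number of cuts sufficient, while the tolerance $1/k$ still requires order $k^4$ cuts. The quadratic bound persists for every factor.

**Theorem 1.2.** *There is a constant $C$ such that $\Phi_2(k,\Delta,\alpha)\ge\lfloor k/3\rfloor^2$ for all $k\ge3$, $\alpha\ge1$ and $\Delta\ge(\alpha k)^C$.*

With more rows, the exponent of $k$ is exponential in $n$ for every factor.

**Theorem 1.3.** *For each $n\ge3$ there are positive constants $\varepsilon_n,\alpha_n,c_n,C_n$ such that the following hold for $k\ge C_n$.*

*i) If $0<\varepsilon\le\varepsilon_n$ and $\Delta\ge C_nk$, then*

$$c_nk^{(n-2)(2^n-2)}\le\Phi_n(k,\Delta,1+\varepsilon)\le C_nk^{(n-1)2^n}\big(\varepsilon^{-1}\log(\Delta/\varepsilon)\big)^{n2^n}.$$

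*ii) If $\alpha\ge1$ and $\Delta\ge C_n\alpha k$, then $\Phi_n(k,\Delta,\alpha)\ge c_nk^{(n-2)2^{n-1}}$.*

*iii) If $\alpha\ge\alpha_n$, then $\Phi_n(k,\Delta,\alpha)\le C_n\big(k^{n-1}\log^n\Delta\big)^{2^{n-1}+1}$.*

For $n\ge4$ the exponent in iii) is smaller than the lower exponent in i), so the exponent does depend on the factor. We do not determine the exact exponents for $n\ge3$, nor the exact logarithmic factor for $n=2$.

The lower bounds grow out of the *degenerate* inequalities of [9], for which $f$ is on the boundary of the lattice-free set. Such inequalities can always be replaced by nondegenerate ones in an exact description ([9, Theorem 3.1] for $n=2$, Zambelli [15] in general). All our constructions place $f$ on or very near the boundary. In that position, a slight tilt of the set changes some coefficients by a large factor, so one cut cannot stand in for its neighbours.

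Section 2 gathers tools. Theorems 1.1 and 1.2 are proved in Section 3, and Theorem 1.3 in Section 4.

## 2 Preliminaries

A convex set is *lattice-free* if its interior contains no integral point. For $B=\{x: a^i\cdot(x-f)\le1,\ i=1,\dots,p\}$, put

$$\psi_B(r)=\max\{0,\ a^1\cdot r,\dots,a^p\cdot r\}.$$

If $B$ is lattice-free, then $\gamma_j=\psi_B(r^j)$ defines a valid vector (Balas [5]). When $\gamma_j>0$, the *boundary point* of $r^j$ is $p^j=f+r^j/\gamma_j$. We use the following published results.

**Theorem 2.1.**

*i) ([8, 9, 14, 15]) Every facet $\gamma$ is given by a maximal lattice-free polyhedron $B$ that has $f$ in its interior and at most $2^n$ facets.*

*ii) ([9, Section 3.2], in the form of [7, Lemma 3.9]) Let $n=2$, and suppose that this $B$ is a quadrilateral, or a triangle with exactly three integral points. Then every corner of $B$ is a boundary point, or every boundary point is integral.*

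*iii) ([2, Theorems 2 and 5(b), Proposition 12]) There is $\beta_n\ge1$, depending only on $n$, such that for every $B$ as in i) some lattice-free polyhedron $B'$, with $f$ in its interior and at most $2^{n-1}+1$ facets, satisfies $\psi_{B'}\le\beta_n\psi_B$.*

The lower bounds use a standard packing argument. Related arguments appear in Kaibel and Weltge [13] and in Faenza and Sanità [11].

**Lemma 2.2.** *Let $s^\omega\ge0$, $\omega\in\Omega$, be vectors with $\beta s^\omega\notin R$ for all $0\le\beta<1$. Suppose that each valid $\gamma$ satisfies $\gamma\cdot s^\omega\le\alpha$ for at most one $\omega$. Then every $\alpha$-relaxation has at least $|\Omega|$ cuts.*

*Proof.* If all cuts of an $\alpha$-relaxation $P$ had $\gamma\cdot s^\omega>\alpha$, then $s^\omega/\alpha'\in P$ for some $\alpha'>\alpha$. This would give $(\alpha/\alpha')s^\omega\in R$. So each $\omega$ requires a cut of its own. □

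**Lemma 2.3.** *Let the rays be integral, let the size be at most $\Delta$, and put $M=n!\,\Delta^{n+1}$. A vertex of $R$ has at most $n$ nonzero coordinates, all in $[1/M,1)$. The coefficients of a facet are at most $M$.*

*Proof.* A vertex $s$ is feasible. The rays in its support are independent, since otherwise $s$ could be moved in two opposite directions with $x$ fixed. Cramer's rule gives the lower bound $1/M$. If $s_j\ge1$, then $s\pm e_j$ are both feasible, which is impossible. Finally, a coefficient larger than $M$ can be lowered to $M$ without cutting off a vertex, so it cannot occur in a facet. □

**Remark 2.4.** Deleting rays amounts to setting variables to zero, and this turns an $\alpha$-relaxation into an $\alpha$-relaxation. In the upper bounds we may therefore assume that the rays are integral and include $\pm e_1,\dots,\pm e_n$.

**Remark 2.5.** Say that $c$ *has the signs of* $y\in\{0,1\}^n$ if $c_i>0$ when $y_i=1$ and $c_i<0$ when $y_i=0$. In that case $c\cdot(z-y)\ge0$ for every $z\in\mathbb Z^n$ whose nearest point in $\{0,1\}^n$ is $y$. In particular, a convex quadrilateral is lattice-free if the four vertices of an integral parallelogram of area $1$ lie in the interiors of its four edges.

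## 3 Relaxations for two rows

### 3.1 Every factor requires quadratically many cuts

*Proof of Theorem 1.2.* Let $m=\lfloor k/3\rfloor$ and $\Lambda=\lfloor3\alpha\rfloor+1$, and put

$$\sigma=\frac1{16\Lambda},\qquad\theta=\frac{\sigma}{3m^2},\qquad d=\frac{\theta}{2\Lambda},\qquad f=(0,d).$$

The rays are $\pm\rho^i$ and $r^j$ for $1\le i,j\le m$, where

$$\rho^i=(\sigma,\ i\theta),\qquad r^j=(2j\Lambda+\tfrac12,\ \Lambda).$$

The size is polynomial in $\alpha k$.

We claim that the triangle with corners $f\pm\rho^i$ and $f+r^j$ contains no integral point. Suppose that $x=f+\mu\rho^i+\lambda r^j$ is integral, with $\lambda\ge0$ and $|\mu|+\lambda\le1$. The integer

$$x_1-2jx_2=\lambda/2-2jd+\mu(\sigma-2ji\theta)$$

is within $2\sigma$ of $\lambda/2$. Hence it is $0$, and $\lambda\le4\sigma$. Then $|x_2|=|d+\mu i\theta+\lambda\Lambda|<1$, so $x=0$. But $x_1=0$ gives $|\mu|\le3m\Lambda\lambda/\sigma$, hence $|\mu|i\theta\le\lambda\Lambda$ and $x_2\ge d>0$. This proves the claim.

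Let $s^{ij}$ equal $1/3$ on $\rho^i,-\rho^i,r^j$ and $0$ elsewhere. By the claim, $\beta s^{ij}\notin R$ for $\beta<1$. Suppose that a valid $\gamma$ is at most $\alpha$ at both $s^{ij}$ and $s^{i'j'}$, with $(i,j)\neq(i',j')$. Its coefficients on the two supports are then at most $3\alpha$.

If $i\ne i'$, say $i<i'$, put weight $d/((i'-i)\theta)$ on each of $\rho^i$ and $-\rho^{i'}$. This gives $x=0$. If $j\ne j'$, distribute a total weight $(1-d)/\Lambda$ between $r^j$ and $r^{j'}$. The resulting points $x$ fill a segment of length at least $1$ on the line $x_2=1$, so one of them is integral.

In both cases we have a feasible $s$ with $\gamma\cdot s\le3\alpha/\Lambda<1$, a contradiction. Lemma 2.2 completes the proof. □

### 3.2 Nearly degenerate quadrilaterals

**Theorem 3.1.** *There is a constant $0<\kappa\le1/5$ with the following property. For all integers $m,N\ge1$, some two-row instance with at most $5mN$ rays and size polynomial in $mN$ needs at least $m^2N^4$ cuts in every $(1+\kappa/N)$-relaxation.*

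*Proof.* Let $Q$ be the quadrilateral with corners

$$x^0=(-\tfrac13,0),\quad x^1=(\tfrac23,0),\quad x^2=(\tfrac43,2),\quad x^3=(\tfrac13,2).$$

With indices modulo $4$, the edge $x^lx^{l+1}$ has $y^l$ in its interior, where

$$y^0=(0,0),\quad y^1=(1,1),\quad y^2=(1,2),\quad y^3=(0,1).$$

These points form a parallelogram of area $1$.

We choose a small constant $\eta$ and then a much smaller constant $\kappa$, both reciprocals of integers. The constants implied by $O(\cdot)$ below are independent of $\eta,\kappa,m,N$. Put

$$\theta=\eta/N,\qquad\varepsilon=\kappa/N,\qquad d=\varepsilon/m^2,\qquad f=(0,d),\qquad I=\{\theta,2\theta,\dots,N\theta\}.$$

Let $\Omega$ consist of the $m^2N^4$ tuples $\omega=(j,t,t',b,c)$ with

$$j\in\{1,\dots,m\},\quad t\in\{\theta,2\theta,\dots,mN\theta\},\quad t+t'\in\tfrac92+I,\quad b\in\tfrac23+I,\quad c\in\tfrac16+I.$$

To $\omega$ we attach the four rays

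$$\rho^0=(-1,-dt'),\quad\rho^1=(1,-dt),\quad\rho^2=(b+2j,\,1),\quad\rho^3=(c+2j,\,1).$$

The instance consists of all rays obtained in this way. There are at most $5mN$ of them, and the size is polynomial in $mN$.

When $j$ is fixed, we use the unimodular coordinates $(x_1-2jx_2,\ x_2)$, and we read $Q$ and the points $y^l$ in these coordinates. Then

$$f=O(\varepsilon),\quad \rho^0=(-1,0)+O(\varepsilon),\quad \rho^1=(1,0)+O(\varepsilon),\quad \rho^2=(b,1),\quad \rho^3=(c,1).$$

Write $y^l-f$ as a combination of $\rho^l$ and $\rho^{l+1}$, and let the coefficients form row $l$ of a $4\times4$ matrix $S^\omega$. For $l=0$ both coefficients are exactly $1/(t+t')$. Hence $S^\omega$ is within $O(\eta)$ of

$$S=\begin{pmatrix}2/9&2/9&0&0\\0&1/3&1&0\\0&0&4/3&2/3\\1/6&0&0&1\end{pmatrix},\qquad\det S=\tfrac2{27}.$$

So the rows of $S^\omega$, extended by zeros, are feasible vectors, and $(S^\omega)^{-1}$ is bounded. Let $s^\omega$ be the average of the four rows. Put

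$$g=(S^\omega)^{-1}\mathbf 1=(3,\tfrac32,\tfrac12,\tfrac12)+O(\eta).$$

*Claim 1: $\beta s^\omega\notin R$ for $\beta<1$.*

The points $f+\rho^l/g_l$ are within $O(\eta)$ of the corners of $Q$, so they form a convex quadrilateral $Q^\omega$ in counterclockwise order. Since $S^\omega g=\mathbf 1$, its edges have the points $y^l$ in their interiors. It is lattice-free by Remark 2.5.

We have $\det(\rho^0,\rho^1)=d(t+t')>0$, and the other three determinants $\det(\rho^l,\rho^{l+1})$ are close to $1,\frac12,1$. Thus $f$ is interior to $Q^\omega$. The cut given by $Q^\omega$ is tight at $s^\omega$, which proves the claim.

*Claim 2: a valid $\gamma$ satisfies $\gamma\cdot s^\omega\le1+\varepsilon$ for at most one $\omega$.*

Suppose that this inequality holds for $\omega$. The value of $\gamma$ on each row of $S^\omega$ is then in $[1,1+4\varepsilon]$. Therefore the coefficient of $\rho^l$ in $\gamma$ is $g_l+O(\varepsilon)$.

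In particular, the coefficient of $\rho^2$ is at most $2/3$. Suppose that this happened for two values of $j$. Distributing the weight $1-d$ between the two rays $\rho^2$ would fill a segment of length at least $1$ on $x_2=1$. This would give a feasible vector of value less than $1$. Hence $\gamma$ determines $j$.

By linear programming duality, for each $l$ there is a linear form $a^l$ with $a^l\cdot(y^l-f)=1$ whose value on each ray is at most the coefficient of that ray in $\gamma$. Fix these four forms. They depend only on $\gamma$.

For $i=l,l+1$ we have $a^l\cdot\rho^i\le g_i+O(\varepsilon)$. When weighted by row $l$ of $S^\omega$, the two numbers $a^l\cdot\rho^i$ sum to $1$, and so do the two numbers $g_i$. The weights are bounded away from $0$, so

$$a^l\cdot\rho^i=g_i+O(\varepsilon)\qquad(i=l,\,l+1). \tag{2}$$

It follows that $a^1,a^2,a^3$ are within $O(\eta)$ of $(\frac32,-\frac12)$, $(0,\frac12)$, $(-3,1)$. Also by (2),

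$$(a^1-a^2)\cdot(b,1)=O(\varepsilon),\qquad(a^2-a^3)\cdot(c,1)=O(\varepsilon).$$

These relations determine $b$ and $c$ up to $O(\varepsilon)$.

In the original coordinates, $a^0=(a,-1/d)$ for some number $a$. Thus (2) also gives

$$a+t=a^1_1+O(\varepsilon),\qquad -a+t'=-a^3_1+O(\varepsilon),$$

which determines $t$ and $t'$ up to $O(\varepsilon)$. When $\kappa/\eta$ is small, all four uncertainties are less than the spacing $\theta$. This proves the claim, and Lemma 2.2 applies. □

We can now prove the lower bound of Theorem 1.1. If $\varepsilon\le\kappa$, apply Theorem 3.1 with $N=\lfloor\kappa/\varepsilon\rfloor\le k/5$ and $m=\lfloor k/(5N)\rfloor$. If $\varepsilon>\kappa$, apply Theorem 1.2 with $\alpha=2$.

### 3.3 A matching upper bound

The upper bound of Theorem 1.1 follows from the next result.

**Theorem 3.2.** *For $0<\varepsilon\le1$, $\ \Phi_2(k,\Delta,1+\varepsilon)=O\big(k^2\varepsilon^{-2}\log\Delta\,\log^2(\Delta/\varepsilon)\big)$.*

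We replace each facet by a cut that is specified by two rays, two rounded numbers and one of $O(\log\Delta)$ configurations of integral points.

#### 3.3.1 Normal forms

**Lemma 3.3.** *Let $B\subseteq\mathbb R^2$ be maximal lattice-free with nonempty interior. There are affine unimodular coordinates $(\xi_1,\xi_2)$ in which $B\subseteq\{-1\le\xi_2\le2\}$ and $B$ has one of the following forms.*

*a) It is the split $0\le\xi_2\le1$, or a triangle with one edge on $\xi_2=1$ and the other two through $(0,0)$ and $(1,0)$.*

*b) It is a triangle with $(1,0)$ and $(1,1)$ in the interior of one edge, and the other two edges through $(0,0)$ and $(0,1)$.*

*c) It is a quadrilateral with the points of $\{0,1\}^2$ in the interiors of its four edges.*

*d) It is a triangle with exactly three integral points.*

*In c) and d), one corner has $\xi_2<0$, one has $\xi_2>1$, and the others have $0<\xi_2<1$.*

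*Proof.* We use the classification of Lovász [14] and of Dey and Wolsey [10]. Splits need no argument.

A triangle with more than three integral points can be placed with one edge on $\xi_2=1$ and with $(0,0),(1,0)$ in the interiors of the other two. The first edge has lattice length $\ell=2$, or it has at least two interior integral points [10]. The opposite corner has $\xi_2=-1/(\ell-1)$, which gives a) when $\ell\ge2$. When $\ell<2$, a shear and an exchange of coordinates give b).

A quadrilateral can be placed as in c). It has one corner beyond each side of the unit square, and the other coordinate of that corner is in $(0,1)$. If some corner is more than $1$ beyond a horizontal side, its two edges have slopes of absolute value greater than $1$. The two adjacent corners are then less than $1$ beyond the vertical sides, and we exchange the coordinates.

In case d), let the corners be $x^j$ and let the integral points be $y^j=(x^j+q_jx^{j+1})/(1+q_j)$, with $q_j>0$ and indices modulo $3$. The barycentric coordinates of $y^j+y^{j+1}-y^{j+2}$ with respect to $x^j,x^{j+1},x^{j+2}$ have the same signs as

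$$1-q_jq_{j+2},\qquad1,\qquad q_{j+1}q_{j+2}-1.$$

This point is not in $B$, so $q_{j+1}q_{j+2}\ge1$ implies $q_{j+2}q_j>1$. The three pairwise products are therefore all below $1$ or all above $1$. After reversing and rotating the labels, they are below $1$ and $q_2$ is the largest ratio. Then $q_0,q_1<1$.

The triangle $y^0y^1y^2$ is unimodular. Let $\xi_2$ be $1$ at $y^1$ and $0$ at $y^0,y^2$. With $\pi=q_0q_1q_2$, its values at $x^0,x^1,x^2$ are

$$-\frac{q_0+q_0q_1}{1+\pi}\in[-1,0),\qquad\frac{1+q_1}{1+\pi}\in(1,2),\qquad\frac{q_0q_2+\pi}{1+\pi}\in(0,1).$$

The first inclusion follows from $q_0q_1(1-q_2)\le1-q_0$. □

#### 3.3.2 Frames and walls

Assume the normalization of Remark 2.4, and put $\delta=\varepsilon/5$. Let $G$ be the set of integer powers of $1+\delta$ between $(\delta/\Delta)^{C_0}$ and $(\Delta/\delta)^{C_0}$, for a large constant $C_0$. Then $|G|=O(\varepsilon^{-1}\log(\Delta/\varepsilon))$.

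We put two kinds of facets directly into the relaxation. The first are the facets with a zero coefficient. Each comes from the unique split that is parallel to some ray and has $f$ in its interior, so there are at most $k$ of them. The second is the facet whose boundary points are all integral, if it exists. It is unique, because each boundary point must be the first integral point on its half-line.

Suppose that a facet $\gamma$ has some $\gamma_j\le\delta$. By Lemma 2.3, $\sum_{i\ne j}\gamma_is_i\ge1-\delta$ is valid for $R$. By Farkas' lemma, this inequality follows from $s\ge0$ and the facets whose $j$th coefficient is zero. So $\gamma\cdot s\ge1/(1+\varepsilon)$ already holds on the relaxation.

Now fix one of the remaining facets $\gamma$, so that $\delta<\gamma_j\le M$ for all $j$. Take $B$ from Theorem 2.1 i) and coordinates from Lemma 3.3. Round each $\gamma_j$ up to $\bar\gamma_j\in G$, and put

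$$q^j=f+r^j/\bar\gamma_j,\qquad K=\operatorname{conv}\{q^1,\dots,q^k\}\subseteq B.$$

The point $f$ is interior to $K$.

Let $L_0$ and $L_1$ be the lines $\xi_2=0$ and $\xi_2=1$. Let $u$ be the primitive integral vector along them that increases $\xi_1$. Lengths $|\cdot|$ are Euclidean lengths in the original coordinates. Call $p^j$ *far* if $|p^j-f|\ge|u|/6$. Since $|\det(u,p^j-f)|\le3$, a far boundary point satisfies

$$|u|\,|\det(u,r^j)|\le18\,|r^j|. \tag{3}$$

**Lemma 3.4.** *Some boundary point is far.*

*Proof.* The feasible vectors with $\gamma\cdot s=1$ span $\mathbb R^k$, and the map $s\mapsto(\sum_jr^js_j,\ \gamma\cdot s)$ is onto $\mathbb R^3$. Hence the convex hull of the boundary points contains three affinely independent integral points. They form a triangle of area at least $1/2$ inside a strip of width $3/|u|$. Its diameter is therefore at least $|u|/3$. □

A *gap* of $L_0$ or $L_1$ is a segment between consecutive integral points of that line. If the interior of $B$ meets the line, then $B$ meets it within a single gap.

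A *frame* consists of $u$, the function $\xi_2$, and at most one gap on each of the two lines. It is *listed for $(i,j)$* if the following three conditions hold:

- Inequality (3) holds for $r^i$ or for $r^j$.
- We have $-1<\xi_2(f)<2$.
- Each gap of the frame meets the disc of radius $|u|/6$ around $f$, or meets one of the lines $f+\mathbb Rr^i$, $f+\mathbb Rr^j$ that is not parallel to $u$.

**Lemma 3.5.** *For each pair $(i,j)$, there are $O(\log\Delta)$ listed frames. In each of them $|u|=O(\Delta)$, and the gaps lie within distance $O(\Delta)$ of $f$.*

*Proof.* If (3) holds for $r$, then either $u$ is parallel to $r$ or $|\det(u,r)|\ge1$. In both cases $|u|\le18|r|$.

The solutions with $2^h\le|u|<2^{h+1}$ make an angle $O(4^{-h})$ with the line $\mathbb Rr$. Two nonparallel ones span lines at an angle of at least $4^{-h-1}$. So there are $O(1)$ solutions for each $h$. Given $u$, there are $O(1)$ choices for $\xi_2$ and for the gaps.

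Finally, if $r$ is not parallel to $u$, then $f+\lambda r\in L_0\cup L_1$ implies $|\lambda|\le2$. □

A *wall* is a half-plane $a\cdot(x-f)\le1$. It is *good* if $a\cdot r^j\le(1+\varepsilon)\gamma_j$ for all $j$. Every wall containing $K$ is good.

One or two walls *block* a line if no integral point of the line is interior to all of them. We block a line either by a wall bounded by that line, or by two walls through the endpoints of a gap. In the second case we require $a\cdot u\le0$ at the left endpoint and $a\cdot u\ge0$ at the right endpoint.

Suppose that good walls block both $L_0$ and $L_1$. Their intersection with $\{-1\le\xi_2\le2\}$ is lattice-free, and its cut is at most $(1+\varepsilon)\gamma$. It remains to choose the walls from a short list. The next lemma does this for a line that is not close to $f$.

**Lemma 3.6.** *Suppose that $\xi_2(f)\le1/2$. Let $y$ be an endpoint of the gap of $L_1$ in a listed frame, and let the wall $a$ pass through $y$ and contain $B$. Round $|a\cdot u|$ down to $G\cup\{0\}$, keeping the sign of $a\cdot u$. The wall $a'$ through $y$ with this value of $a'\cdot u$ is good.*

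*Proof.* Let $b$ be the wall $\xi_2\le1$. Since $\xi_2\le2$ on $B$, we have $b\cdot r\le3\psi_B(r)$ for all $r$.

If the rounded value is nonzero, then $a'=\lambda a+(1-\lambda)b$ with $1-\delta\le\lambda\le1$. Here $G$ reaches high enough because the entries of $a$ are at most $M$ in absolute value. Thus $a'\cdot r^j\le(1+2\delta)\gamma_j$.

Otherwise $a'=b$. Write $r^j=\mu u+\nu(y-f)$. Lemma 3.5 and $|\det(u,y-f)|\ge1/2$ give $|\mu|=O(\Delta^2)$. Therefore $|(a-b)\cdot r^j|=|\mu|\,|a\cdot u|\le\delta^2\le\delta\gamma_j$. □

#### 3.3.3 Counting the cuts

*Proof of Theorem 3.2.* In each case below, we find a pair $(i,j)$, a frame listed for it, and good walls that block $L_0$ and $L_1$. Given the pair and the frame, there will be $O(|G|^2)$ possibilities for the walls. By Lemma 3.5, this gives $O(k^2|G|^2\log\Delta)$ cuts in total, as required.

Say that a line is *crossed* if it meets the interior of $K$. A line that is not crossed bounds a good wall, which blocks it. If neither line is crossed, a frame without gaps is listed by Lemma 3.4, and we are done. Write $\varphi=\xi_2(f)$.

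*Case 1: $B$ has form a) or b), and exactly one line is crossed.*

After replacing $\xi_2$ by $1-\xi_2$ if necessary, the crossed line is $L_0$. Let $t_1,t_2$ be the largest numbers for which

$$\ell_1=\xi_1+t_1\xi_2\qquad\text{and}\qquad\ell_2=1-\xi_1+t_2\xi_2$$

are nonnegative on $K$. Each of these functions vanishes at some point $q^j$ below $L_0$. The edges of $B$ through $(0,0)$ and $(1,0)$ meet at depth at most $1$, so $\lambda=t_1+t_2\ge1$.

We treat the case $\ell_1(f)\ge\ell_2(f)$. The other case is symmetric. Keep the wall $\ell_2\ge0$. It is determined by the gap, an index $j$ and the number $\bar\gamma_j\in G$.

Put $h=\varphi+1/\lambda$. On $K$ we have $\xi_2\ge-1/\lambda$, and $K$ contains the points $f\pm e_l/(2M)$. Hence $1/(2M)\le h\le3$. Round $h$ down to $h'\in G$.

If $h'\le\varphi$, then $(\varphi-\xi_2)/\varphi\le h/h'\le1+\delta$ on $K$. So the wall $\xi_2\ge0$ is good, and it blocks $L_0$.

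Otherwise define $\lambda'\ge\lambda$ by $h'=\varphi+1/\lambda'$, and put

$$\ell_1'=1+\lambda'\xi_2-\ell_2=\ell_1+(\lambda'-\lambda)\xi_2 .$$

On $K$,

$$\ell_1'\ge-(\lambda'-\lambda)/\lambda=-\lambda'(h-h')\ge-\delta\lambda'h'.$$

Since $\ell_1(f)+\ell_2(f)=\lambda h$, we have $\ell_2(f)\le\lambda h/2\le2\lambda'h'/3$. Therefore $\ell_1'(f)\ge\lambda'h'/3$. The wall $\ell_1'\ge0$ thus has value at most $(1+3\delta)\bar\gamma_l\le(1+\varepsilon)\gamma_l$ on each ray $r^l$, so it is good. Together with $\ell_2\ge0$ it blocks $L_0$. Both walls are determined by the frame, $j$, $\bar\gamma_j$ and $h'$.

If $f\in L_0$, choose $i$ with $p^i$ far. Otherwise some segment $[f,q^l]$ crosses the gap. Take $i=l$ if $p^l$ is far, and choose any $i$ with $p^i$ far if it is not. In each case the frame is listed for $(i,j)$.

*Case 2: $B$ has form b), and both lines are crossed.*

By reflection, assume that $\varphi\le1/2$. At the two right endpoints, use the wall $\xi_1\le1$, which is determined by the two gaps. At the lower left endpoint, use the wall $\ell_1\ge0$ defined in Case 1. It passes through some $q^j$ below $L_0$. At the upper left endpoint, apply Lemma 3.6 to the edge of $B$. Given $j$ and the frame, there are $O(|G|^2)$ possibilities.

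Take $q^l$ above $L_1$. Let $i=l$ if $p^l$ is far, and otherwise choose any $i$ with $p^i$ far. The upper gap meets $[f,q^l]$. The lower gap meets $[f,q^j]$ if $\varphi>0$, and it meets $[f,q^l]$ if $\varphi\le0$. So the frame is listed for $(i,j)$.

*Case 3: $B$ has form c) or d).*

By Theorem 2.1 ii), all corners are boundary points. By reflection, assume that $\varphi\le1/2$. Let $p^j$ be the corner below $L_0$, and let $v$ be the corner above $L_1$.

If $p^j$ or $v$ is far, take $p^i=v$. Otherwise let $p^i$ be a far corner, which exists by Lemma 3.4. The upper gap meets $[f,v]$. The lower gap meets $[f,p^j]$ if $\varphi>0$, and $[f,v]$ if $\varphi\le0$. Hence the frame is listed for $(i,j)$.

Move the corner $p^j$ to $q^j$. The convex hull $\bar B\subseteq B$ of the new corners has $f$ in its interior, and $\psi_{\bar B}\le(1+\delta)\psi_B$. If $q^j$ is not below $L_0$, the wall $\xi_2\ge0$ contains $\bar B$. Otherwise $q^j$ is the only corner of $\bar B$ below $L_0$, and the two walls joining $q^j$ to the endpoints of the gap contain $\bar B$. So $L_0$ is blocked by good walls determined by the frame, $j$ and $\bar\gamma_j$.

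Take the two edges of $B$ at $v$, and translate their lines outward until they pass through the endpoints of the upper gap. No translation is needed in form c). Call the resulting left and right walls $a^1,a^2$, and put $\tau_l=|a^l\cdot u|$. We block $L_1$ by applying Lemma 3.6 to both walls.

All the walls are now determined by the rounded values of $\gamma_j,\tau_1,\tau_2$. We claim that one of these three numbers is a monotone function of another. Moreover, the frame and $(i,j)$ leave only $O(1)$ choices for this function. There are three situations.

- *Form c) with $p^i=v$.* Then $a^1\cdot r^i=a^2\cdot r^i$. The ray $r^i$ is not parallel to $y-f$ for either endpoint $y$ of the upper gap. So the two sides are nonconstant affine functions of $\tau_1$ and $\tau_2$.

- *Form c) with $p^i\ne v$*, say with $p^i$ on the right. Write the right endpoint of the lower gap as $f+\mu r^j+\nu r^i$, where $\mu,\nu>0$. Then $\mu\gamma_j+\nu\gamma_i=1$, and $\gamma_i=a^2\cdot r^i$ is a nonconstant affine function of $\tau_2$.

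- *Form d).* The edge $p^jv$ has an endpoint $y$ of one of the gaps in its interior. Its wall $a$ satisfies $a\cdot(y-f)=1$ and $a\cdot r^j=\gamma_j$, so $a$ is affine in $\gamma_j$. Its translate through the corresponding upper endpoint $w$ is $a/(a\cdot(w-f))$. So one of $\tau_1,\tau_2$ is a ratio of affine functions of $\gamma_j$ with positive denominator.

This proves the claim. The graph of a monotone function meets only $O(|G|)$ cells of the planar grid defined by $G\cup\{0\}$. The third number has $O(|G|)$ rounded values. Hence there are $O(|G|^2)$ possibilities. □

## 4 Relaxations for three or more rows

In this section $n\ge3$ is fixed, $D=n-1$, and constants may depend on $n$.

### 4.1 Tilting the facets of a pyramid

In the plane, a line through $f$ and an integral point cannot move. In $\mathbb R^n$, a hyperplane through these two points has $n-2$ degrees of freedom. We use this freedom independently on the lateral facets of a pyramid.

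Let $C$ be a rational polyhedron of dimension $D$, with a rational point $o$ in its relative interior. Let $z^1,\dots,z^p$ be rational points in the relative interiors of its $p$ facets. In the relative interior of the $l$th facet, fix affinely independent rational points $w^{l,1},\dots,w^{l,D}$ with barycenter $z^l$. For a small rational constant $\eta$ and an integer $N\ge1$, let $X$ consist of the $O(N)$ points

$$w^{l,i}(t)=w^{l,i}+\frac{t\eta}{N}(z^l-o),\qquad t\in\mathbb Z,\quad|t|\le DN.$$

Fix $\sigma\in\{-1,0\}$. A *pattern* $\omega$ is a choice of integers $t_{l,i}$ such that, for each $l$,

$$1\le t_{l,i}\le N\quad(i<D),\qquad\sum_{i=1}^Dt_{l,i}=\sigma .$$

There are $N^{(n-2)p}$ patterns. Let $J_\omega=\{w^{l,i}(t_{l,i})\}$.

For small $\eta$, the $D$ points of $J_\omega$ with a given $l$ span a hyperplane of the affine hull of $C$ that is close to the $l$th facet. The point $o$ and all other points of $J_\omega$ are strictly on its inner side.

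**Lemma 4.1.** *If two patterns $\omega,\omega'$ differ at $l$, then $\operatorname{conv}(J_\omega\cup J_{\omega'})$ contains $z^l+\lambda(z^l-o)$ whenever*

$$\frac{\sigma\eta}{DN}\le\lambda\le\frac{(\sigma+1)\eta}{DN}.$$

*Proof.* The barycenter of the points $w^{l,i}(t_{l,i})$ gives $\lambda=\sigma\eta/(DN)$. The integers $\max(t_{l,i},t'_{l,i})$ sum to at least $\sigma+1$, so the barycenter of the corresponding points gives $\lambda\ge(\sigma+1)\eta/(DN)$. The result follows by convexity. □

### 4.2 A lower bound for every factor

Lattice-free sets with $2^{n-1}+1$ facets are the obstruction to constant factors in [2]. Here we use a pyramid with this many facets and count its incompatible tilts.

*Proof of Theorem 1.3 ii).* Apply Section 4.1 with $\sigma=-1$ to

$$C=\{x\in\mathbb R^D:\ (2y-\mathbf 1)\cdot(x-y)\le0\ \text{ for all }y\in\{0,1\}^D\}.$$

Take $o=\frac12\mathbf 1$, and let the $z^l$ be the $2^D$ points of $\{0,1\}^D$.

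For small $\eta$, the outer normal of the tilted hyperplane at $y$ has the signs of $y$. Since $\sigma=-1$, the point $y$ is strictly outside this hyperplane. By Remark 2.5, $\operatorname{conv}J_\omega$ contains no integral point.

Let $h=D2^D=|J_\omega|$ and $\Lambda=\lfloor\alpha h\rfloor+1$. Take $f=(0,\dots,0,-1/\Lambda)$ and the rays $(\Lambda w,1)$ for $w\in X$. This instance has $O(N)$ rays and size $O(\alpha N)$.

Consider a feasible $s$ supported on $J_\omega$. If $x_n=0$, then $\sum s_j=1/\Lambda$ and $(x_1,\dots,x_D)\in\operatorname{conv}J_\omega$, which is impossible. Hence $x_n\ge1$ and $\sum s_j\ge1$. So the vector $s^\omega$ that equals $1/h$ on $J_\omega$ and $0$ elsewhere satisfies $\beta s^\omega\notin R$ for $\beta<1$.

Suppose that a valid $\gamma$ is at most $\alpha$ at $s^\omega$ and $s^{\omega'}$, with $\omega\ne\omega'$. Its coefficients on $J_\omega\cup J_{\omega'}$ are at most $\alpha h$. Lemma 4.1 with $\lambda=0$ gives a feasible $s$ supported on this union with $\sum s_j=1/\Lambda$. Then $\gamma\cdot s<1$, a contradiction.

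By Lemma 2.2, at least $N^{(n-2)2^{n-1}}$ cuts are needed. It remains to take $N$ proportional to $k$. □

### 4.3 A lower bound for factors near one

We now use a pyramid with almost twice as many lateral facets. Its integral points are no longer close to the apex, so we need finer control of the coefficients. Moving $f$ slightly away from the apex provides it.

*Proof of the lower bound in Theorem 1.3 i).* Put $\ell(x)=x_1+\dots+x_D$, and let

$$A=(-1,\dots,-1,\tfrac12),\quad o=\mathbf 1,\quad H=\{x:\ell(x)=D\},\quad Y=\{y\in\{0,1\}^n:\ell(y)<D\}.$$

Then $|Y|=2^n-2$.

For each $y\in Y$, choose a rational $c^y$ that has the signs of $y$ and satisfies $c^y\cdot(A-y)=0$. This is possible because the last term of the scalar product is negative, while a term with $i\le D$ and $y_i=0$ is positive. Define

$$B=\{x:\ \ell(x)\le D,\quad c^y\cdot(x-A)\le0\ \text{ for all }y\in Y\}.$$

An integral point whose nearest point in $\{0,1\}^n$ is not in $Y$ has $\ell\ge D$. Together with Remark 2.5, this shows that $B$ is lattice-free.

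Write $y=A+\tau_y(z^y-A)$ with $z^y\in H$. Then

$$\tfrac12\le\tau_y\le1-\tfrac1{2D}.$$

Each point of $\{0,1\}^n$ other than $y$ satisfies the inequality of $c^y$ strictly. Hence $o$ is in the relative interior of $C=B\cap H$, and the points $z^y$ are in the relative interiors of its facets. Apply Section 4.1 to $C$ with $\sigma=0$.

Let $Z$ be the vertex set of a fixed rational $D$-simplex in the relative interior of $C$, with barycenter $o$. Put

$$d=\frac{\eta}{2DN},\qquad f=A+d(o-A).$$

The rays are $x-f$ for $x\in X\cup Z\cup\{A\}$. Both their number and the size are $O(N)$. We identify each ray with its point $x$, and write $J^+_\omega=J_\omega\cup Z\cup\{A\}$. Its cardinality $h$ depends only on $n$.

Given $\omega$, replace each lateral hyperplane of $B$ by the hyperplane through $A$ and the corresponding $D$ points of $J_\omega$. The new hyperplane contains $z^y$, and therefore $y$. For small $\eta$ its normal keeps its signs. The resulting set $B^\omega$ is lattice-free, has $f$ in its interior, and has $J_\omega^+$ on its boundary.

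*Claim: there are $h$ convex combinations of $J^+_\omega$, each giving an integral point, whose coefficient matrix has an inverse bounded independently of $\omega$ and $N$.*

First consider the untilted points, with all $t_{y,i}=0$. We use two kinds of combinations. For $y\in Y$, put weight $1-\tau_y$ on $A$ and weight $\tau_y/D$ on each $w^{y,i}$. This gives $y$. In addition, take all convex combinations that give $o$ and have positive weight on every point other than $A$. Such combinations exist because $o$ is in the relative interior of $\operatorname{conv}Z$.

Let $g\in\mathbb R^h$ be orthogonal to all these combinations. By the second kind, $g$ annihilates every affine dependence among the points in $H$. So it agrees on them with an affine function on $H$. Extend this function to $\mathbb R^n$ by giving it the value $g_A$ at $A$. Orthogonality says that the extension vanishes on $Y\cup\{o\}$. These points affinely span $\mathbb R^n$, so $g=0$.

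We can therefore select $h$ independent combinations. After tilting, those of the first kind still give $y$, since $\sigma=0$. Those of the second kind give $o$ again after a change of $O(\eta)$ in their weights on $Z$. For small $\eta$, the claim follows.

These combinations are feasible vectors. Let $s^\omega$ be their average. The cut of $B^\omega$ is tight at $s^\omega$, so $\beta s^\omega\notin R$ for $\beta<1$.

Suppose that $\gamma$ is valid and $\gamma\cdot s^\omega\le1+\varepsilon$. Then $\gamma-\mathbf 1$ has a value in $[0,h\varepsilon]$ on each of the $h$ combinations. By the claim, the coefficients of $\gamma$ on $J_\omega^+$ are at most $1+C'\varepsilon$, where $C'$ depends only on $n$. Choose $0<\varepsilon_n\le1$ such that

$$(1+C'\varepsilon_n)\big(1-\tfrac1{2D}\big)<1.$$

Assume that a valid $\gamma$ is at most $1+\varepsilon_n$ at both $s^\omega$ and $s^{\omega'}$, where the two patterns differ at $y$. Put

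$$\mu=\frac{\tau_y-d}{1-d}\in[\tfrac13,\tau_y],\qquad\lambda=\frac{(1-\mu)d}{\mu}\in\Big[0,\frac{\eta}{DN}\Big].$$

By Lemma 4.1, the point $x=z^y+\lambda(z^y-o)$ is in $\operatorname{conv}(J_\omega\cup J_{\omega'})$. Substitution gives $y=f+\mu(x-f)$. Thus some feasible $s$ supported on $J_\omega\cup J_{\omega'}$ has $\sum s_j=\mu\le1-1/(2D)$. This gives $\gamma\cdot s<1$, a contradiction.

By Lemma 2.2, at least $N^{(n-2)(2^n-2)}$ cuts are needed. Again take $N$ proportional to $k$. □

### 4.4 Upper bounds

Assume the normalization of Remark 2.4. We round each linear piece of $\psi_B$ in a basis of maximal determinant, a device known as a barycentric spanner [4]. Fixing one basis vector in advance saves a factor $k$ for each piece.

**Lemma 4.2.** *Let $0<\delta<1$. There is a set of $O\big(k^{n-1}(\delta^{-1}\log(\Delta/\delta))^n\big)$ vectors with the following property. For every $a$ with $\|a\|_\infty\le\beta_nM$, some $a'$ in the set satisfies*

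$$|(a'-a)\cdot r^j|\le\delta\max\{|a\cdot r^j|,1\}\qquad(j=1,\dots,k).$$

*Proof.* If $\|a\|_\infty\le\delta/(n\Delta)$, take $a'=0$. Otherwise choose a coordinate vector $e$ with $|a\cdot e|=\|a\|_\infty$, and put

$$v^0=\frac{e}{|a\cdot e|},\qquad v^j=\frac{r^j}{\max\{|a\cdot r^j|,1\}}.$$

Choose $j_1,\dots,j_{n-1}$ to maximize $|\det(v^0,v^{j_1},\dots,v^{j_{n-1}})|$. The maximum is positive because the rays span $\mathbb R^n$. By Cramer's rule,

$$v^j=\mu v^0+\sum_i\lambda_iv^{j_i}\qquad\text{with }|\lambda_i|\le1.$$

Applying $a$ to this equation gives $|\mu|\le n$.

Define $a'$ by rounding the $n$ numbers $a\cdot e$ and $a\cdot r^{j_i}$, so that $a'-a$ is at most $\delta/(2n)$ in absolute value on each basis vector. A fixed set of $O(\delta^{-1}\log(\Delta/\delta))$ values suffices for the rounding. Then $|(a'-a)\cdot v^j|\le\delta$ for every $j$. The vector $a'$ is determined by $e$, the $n-1$ indices and the $n$ rounded values. □

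*Proof of the upper bounds in Theorem 1.3.* Let $0<\varepsilon\le1$ and $\delta=\varepsilon/(4n+3)$. Consider a valid vector of the form

$$\gamma_j=\max\{0,\ a^1\cdot r^j,\dots,a^p\cdot r^j\},\qquad\|a^i\|_\infty\le\beta_nM.$$

Replace each $a^i$ by the vector $a'^{\,i}$ from Lemma 4.2, and put

$$\gamma'_j=\max\{0,\ a'^{\,1}\cdot r^j-\delta,\dots,a'^{\,p}\cdot r^j-\delta\}.$$

Then

$$(1-\delta)\gamma_j-2\delta\le\gamma'_j\le(1+\delta)\gamma_j .$$

By Lemma 2.3, the coordinates of a vertex of $R$ sum to at most $n$. Hence $\gamma'/(1-(2n+1)\delta)$ is valid, and it is at most $(1+\varepsilon)\gamma$. The number of vectors obtained in this way is at most the $p$th power of the bound in Lemma 4.2.

By Theorem 2.1 i), every facet has the above form with $p=2^n$. Here $\|a^i\|_\infty\le M$, because the coefficients of the rays $\pm e_l$ are at most $M$. This proves the upper bound in i).

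By Theorem 2.1 iii), for every facet $\gamma$ there is a valid vector of the above form with $p=2^{n-1}+1$ that is at most $\beta_n\gamma$. Taking $\varepsilon=1$ proves iii) with $\alpha_n=2\beta_n$. □
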